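\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\lipslev}{\texttt{LipsLev}}
\newcommand{\lp}[2]{\left\|#1\right\|_{#2}}
\newcommand{\dlev}{d_{\mathrm{Lev}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\K}{\bm{K}}
\newcommand{\Ker}{\bm{\mathcal{K}}}

\title{Sharp Lipschitz Certificates\\Under Bounded Levenshtein Distance}
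\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz constant with respect to the Levenshtein distance turns one forward pass of a text classifier into a robustness certificate. The known constant for convolutional classifiers, that of \lipslev{}, is a product of layer norms. We show that it is not valid for insertions and deletions, and we prove a sharp replacement. The missing quantity is the mean absolute deviation of a random walk defined by the kernel norms. In the $\ell_1$ norm, our constant is attained for every depth and every choice of kernel norms. In every $\ell_p$ norm, the correction is optimal within a factor of $3$. For $l$ layers of kernel size $q$, its worst case is asymptotic to $(q-1)\sqrt{l/(2\pi)}$ for $p=2$, and to half of this for $p\in\{1,\infty\}$. We then go beyond the published statement in two ways. First, we convert any $\ell_p$ Lipschitz bound of a sliding-window model into a Levenshtein certificate, which gives valid constants that can be exponentially smaller in $l$ than the published one. Second, we certify Transformer encoders with distance-decaying positional biases, with a constant independent of the sentence length.
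\end{abstract}

\section{Introduction}
\label{sec:intro}

A few well-chosen typos can change the decision of a text classifier \citep{ebrahimi2018}. The Levenshtein distance \citep{levenshtein1966} counts such typos, so one would like to prove that a prediction is constant on a Levenshtein ball. Interval methods handle replacements of characters \citep{huang2019}. Randomized smoothing also handles insertions and deletions, but its guarantee is probabilistic and takes thousands of model evaluations \citep{huang2023,huang2025}.

\citet{rocamora2025} proposed a much cheaper route, \lipslev{}. Their main theorem states that the margins of a convolutional classifier are Lipschitz in the Levenshtein distance, with constant equal to a product of layer norms. They leave open how to use the Lipschitz techniques of $\ell_p$ spaces to certify other architectures, Transformers in particular.

A deletion, however, does more than remove one character. It also moves the right part of the sentence relative to the left part, and every window that contains the cut sees this movement. The product of layer norms does not account for it. In Section~\ref{subsec:counter} we give a one-layer model for which \lipslev{} certifies radius $1$ although one deletion changes the prediction.

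In this work, we determine the cost of this movement. We prove a valid Lipschitz constant for the same models, computed from the same norms (Theorem~\ref{thm:main}), and matching lower bounds (Theorem~\ref{thm:optimal}). We obtain a second constant from the operator norms of the convolutions, which can be smaller than the published one by a factor $q^{l}/(2l(q-1)+1)$ (Theorem~\ref{thm:transfer} and Corollary~\ref{cor:operator}). Finally, we extend single-pass Levenshtein certificates to Transformer encoders with symmetric ALiBi or sliding-window attention (Theorem~\ref{thm:transformer}). Table~\ref{tab:contributions} places these results among existing methods. Our contribution is theoretical, and we report no experiments.

\textbf{Notation:} Vectors are bold lowercase letters. Matrices, sentences and sequences of vectors are bold uppercase letters. Throughout, $1\le p\le\infty$ and $1/p+1/r=1$. For a matrix or a linear operator, $\lp{\cdot}{p}$ is the induced norm. For a sequence $\X=(\x_i)_i$, $\lp{\X}{p}$ is the $\ell_p$ norm of all its entries, and $\lp{\X}{\Sigma}=\sum_i\lp{\x_i}{p}$. The $j^{\text{th}}$ coordinate of $\x_i$ is $x_{i,j}$, and $\sigma$ is the ReLU.

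\begin{table}[t]
\centering
\caption{\textbf{Certificates for text classifiers:} $^{*}$Stated in that work, but refuted in Section~\ref{subsec:counter}.}
\label{tab:contributions}
\small
\begin{tabular}{lcccc}
\toprule
Method & Insertions/deletions & Deterministic & One pass & Attention\\
\midrule
\citet{huang2019} & \xmark & \cmark & \xmark & \xmark\\
\citet{huang2023,huang2025} & \cmark & \xmark & \xmark & \cmark\\
\citet{rocamora2025} & \xmark$^{*}$ & \cmark & \cmark & \xmark\\
This work & \cmark & \cmark & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\label{sec:related}

\textbf{Lipschitz verification:} Certifying by the ratio of a margin to a Lipschitz constant is standard in $\ell_p$ spaces \citep{hein2017,tsuzuku2018}. Good constants come from the Fourier description of convolutions \citep{sedghi2019} or from semidefinite programming \citep{fazlyab2019}. We borrow three ideas from the stability literature. Expanding each ReLU as the average of the identity and a non-expansive map follows \citet{combettes2020}. Approximating the absolute value by many small projections, which we need in one lower bound, appears in \citet[Appendix A]{murari2026}. Propagating a Lipschitz constant and a commutator through the layers is the strategy of \citet{mallat2012} for deformations.

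\textbf{Verification in NLP:} \citet{huang2019} and \citet{jia2019} propagate intervals to certify against substitutions, and \citet{zhang2021} treat programmable transformations for recurrent models. Deletion smoothing covers the Levenshtein ball with high probability \citep{huang2023,huang2025}. The closest work is \citet{rocamora2025}, to whom the problem, the verification scheme and the normalized training are due. Recent surveys still present \lipslev{} as the Lipschitz certificate for text \citep{luo2026,brau2026}, and we know of no earlier correction. That an edit affects few windows of a string is the basis of the $q$-gram bound of \citet{ukkonen1992}. Our Lemma~\ref{lem:windows} refines it by choosing how these windows are paired.

\textbf{Regularity of attention:} Dot-product attention is not globally Lipschitz \citep{kim2021}. On bounded inputs it has Wasserstein Lipschitz bounds that do not depend on the length and are exponential in the size of the scores \citep{vuckovic2020,castin2024}. These bounds can compare sets of tokens of different sizes. Our same-length estimate is of this known type. What we add is control of the change in relative positions caused by a deletion.

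\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal{S}(\Gamma)$ be the set of non-empty sentences over a finite alphabet $\Gamma$. The distance $\dlev(\bm{P},\bm{Q})$ is the least number of insertions, deletions and substitutions that turn $\bm{P}$ into $\bm{Q}$. For a classifier $\bm{f}:\mathcal{S}(\Gamma)\to\R^{o}$ and classes $y\ne\hat y$, the margin is $g_{y,\hat y}(\bm{S})=f(\bm{S})_y-f(\bm{S})_{\hat y}$. We drop the subscripts when the classes are fixed, and write
\[
\Lip(g)=\sup_{\bm{P}\neq\bm{Q}}\frac{|g(\bm{P})-g(\bm{Q})|}{\dlev(\bm{P},\bm{Q})}\,.
\]
Each character $a$ has an embedding $\bm{e}_a$. We set
\[
R=\max_{a}\lp{\bm{e}_a}{p},\qquad M=\max\Big\{R,\ \max_{a,a'}\lp{\bm{e}_a-\bm{e}_{a'}}{p}\Big\},\qquad\text{so that } M/2\le R\le M\,.
\]
A sentence $\bm{S}=a_1\cdots a_m$ gives a sequence $\X=(\x_i)_{i\in\Z}$, with $\x_i=\bm{e}_{a_i}$ for $1\le i\le m$ and $\x_i=\bm{0}$ otherwise. The convolutional classifier with $l$ layers and kernel size $q$ is
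\begin{equation}
\bm{f}^{(0)}_i=\x_i,\qquad
\bm{f}^{(s)}_i=\sigma\Big(\sum_{j=0}^{q-1}\K^{(s)}_j\bm{f}^{(s-1)}_{i+j}\Big),\qquad
f(\bm{S})_y=\bm{w}_y^{\top}\sum_{i\in\Z}\bm{f}^{(l)}_i\,.
\label{eq:model}
\end{equation}
We call the matrices $\K_j^{(s)}$ \emph{taps} and put $N=l(q-1)$. Only $m+N$ terms of the last sum can be non-zero, so this is the zero-padded model of \citet{rocamora2025} up to indexing. Let
\[
\bm{w}=\bm{w}_y-\bm{w}_{\hat y},\qquad M(\Ker^{(s)})=\sum_{j=0}^{q-1}\big\|\K^{(s)}_j\big\|_p,\qquad \Pi=\lp{\bm{w}}{r}\prod_{s=1}^{l}M(\Ker^{(s)})\,.
\]
We assume $\Pi M>0$, since otherwise $g=0$.

\subsection{The \lipslev{} bound}
\label{subsec:lipslev}

In this notation, Theorem 4.3 of \citet{rocamora2025} asserts that
\begin{equation}
\Lip(g)\le\Pi M\,.
\label{eq:claimed}
\end{equation}
Its proof compares hidden sequences in the ERP distance \citep{chen2004}. This is the least $\lp{\cdot}{\Sigma}$ distance achievable by inserting zero vectors in both sequences. The key lemma says that a convolution expands it by at most $M(\Ker)$.

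The last step of that lemma exchanges a minimum over alignments with a sum over taps. But different taps need different alignments. For instance, the scalar sequences $(1,1)$ and $(1,0,1)$ are at ERP distance zero. The taps $(1,1)$ map them to $(1,2,1)$ and $(1,1,1,1)$, which are at positive distance. We will see that \eqref{eq:claimed} itself fails, and our proofs do not use the ERP distance.

\section{Method}
\label{sec:method}

Section~\ref{subsec:verification} recalls how a Lipschitz constant gives a certificate. Section~\ref{subsec:conv} contains our main bound and its optimality. Sections~\ref{subsec:window} and~\ref{subsec:transformer} treat sliding-window models and Transformers, and Section~\ref{subsec:training} treats normalization. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Lipschitz constant based verification}
\label{subsec:verification}

Suppose that $g_{y,\hat y}(\bm{P})>0$ and that $G_{y,\hat y}>0$ bounds $\Lip(g_{y,\hat y})$, for all $\hat y\ne y$. Then $k$ edits leave each margin at least $g_{y,\hat y}(\bm{P})-kG_{y,\hat y}$. All margins therefore stay positive up to the \emph{certified radius}
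\begin{equation}
k^{\star}_y(\bm{P})=\min_{\hat y\ne y}\left\lceil\frac{g_{y,\hat y}(\bm{P})}{G_{y,\hat y}}\right\rceil-1\,.
\label{eq:radius}
\end{equation}
All our constants depend on the weights alone, so evaluating \eqref{eq:radius} takes one forward pass.

\subsection{Lipschitz constant estimation for convolutional classifiers}
\label{subsec:conv}

The cost of a deletion depends on how far apart the characters read by the network are.

\begin{definition}[Spread]
\label{def:spread}
Let $J_1,\dots,J_l$ be independent, with $\Pr(J_s=j)=\|\K^{(s)}_j\|_p/M(\Ker^{(s)})$. Let $J=J_1+\dots+J_l$ and $\rho_n=\Pr(J=n)$. The \emph{spread} of the model is
\[
\mu=\min_{t\in\R}\E|J-t|\,.
\]
\end{definition}

Given the tap norms, the law of $J$ and the spread take $O(l^2q^2)$ operations to compute. Although the receptive field has size $l(q-1)+1$, independence gives
$\mu\le\sqrt{\operatorname{Var}J}\le\frac{q-1}{2}\sqrt{l}$.

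\begin{theorem}[Lipschitz constant of convolutional models]
\label{thm:main}
Let $\bm{f}$ be as in \eqref{eq:model}. Let $c=1/2$ if $p\in\{1,\infty\}$, and $c=1-2^{-l}$ otherwise. A substitution changes $g$ by at most $\Pi M$. An insertion or a deletion changes $g$ by at most $\Pi(R+c\mu M)$. Hence, for all $\bm{P},\bm{Q}\in\mathcal{S}(\Gamma)$,
\[
|g(\bm{P})-g(\bm{Q})|\le G^{\mathrm{tap}}\cdot\dlev(\bm{P},\bm{Q}),\qquad G^{\mathrm{tap}}=\Pi\cdot\max\{M,\ R+c\mu M\}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For one layer, $c=1/2$ for every $p$. The theorem establishes \eqref{eq:claimed} whenever $c\mu\le1-R/M$. The next result shows that a bound computed from these norms cannot avoid the spread.

\begin{theorem}[Optimality]
\label{thm:optimal}
Let $q\ge2$. Fix numbers $\alpha=(\alpha^{(s)}_j)\ge0$ with a positive sum in each layer. Let $\kappa_p(\alpha)$ be the supremum of $\Lip(g)/(\Pi M)$ over all alphabets, widths and models \eqref{eq:model} with $\|\K^{(s)}_j\|_p=\alpha^{(s)}_j$, and let $\mu$ be their common spread.
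\begin{itemize}
\item[(a)] For every $p$,
\[
\lp{(1,\mu/2)}{p}\le\kappa_p(\alpha)\le1+c\mu\,.
\]
The lower bound is attained with three characters and width three.
\item[(b)] We have $\kappa_1(\alpha)=1+\mu/2$. Moreover, for $p=1$ and every ratio $R/M\in[1/2,1]$, some model with these tap norms and this ratio has $\Lip(g)=G^{\mathrm{tap}}$.
\item[(c)] For fixed $q$ and $l\to\infty$,
\[
\sup_\alpha\kappa_2(\alpha)\sim(q-1)\sqrt{\frac{l}{2\pi}}\,,\qquad
\sup_\alpha\kappa_p(\alpha)\sim(q-1)\sqrt{\frac{l}{8\pi}}\quad\text{for }p\in\{1,\infty\}\,.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:optimal}.
\end{proof}

The two sides of (a) differ by a factor of at most $3$, because $1+\mu\le3\max\{1,\mu/2\}$. For $p<\infty$ the left side exceeds $1$ as soon as $\mu>0$. So \eqref{eq:claimed} has a counterexample for every choice of tap norms in which some layer has two non-zero taps. For $p=\infty$ it has one whenever $\mu>2$.

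\subsection{Lipschitz constant estimation for sliding-window classifiers}
\label{subsec:window}

Substantially smaller constants require more information than the tap norms. We now show that any $\ell_p$ Lipschitz bound can supply it.

\begin{definition}[Sliding-window function]
\label{def:window}
A function $g$ is a \emph{sliding-window function of range $N$} if
\[
g(\bm{S})=\sum_{i\in\Z}\Phi_i(\X),\qquad\Phi_i(\X)=\phi(\x_i,\dots,\x_{i+N})\,,
\]
for some real function $\phi$ with $\phi(\bm{0},\dots,\bm{0})=0$. We write $\Phi(\X)=(\Phi_i(\X))_{i\in\Z}$.
\end{definition}

The margins of \eqref{eq:model} are of this form. The definition also allows residual connections, dilations and other activations.

\begin{theorem}[From $\ell_p$ bounds to Levenshtein bounds]
\label{thm:transfer}
Let $g$ be a sliding-window function of range $N$. Suppose that $\lp{\Phi(\X)-\Phi(\X')}{p}\le\Lambda\lp{\X-\X'}{p}$ for all finitely supported $\X,\X'$. Then
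\[
\Lip(g)\le\Lambda\cdot\max\big\{(N+1)^{1/r}M,\ (2N+1)R\big\}\le(2N+2)\Lambda R\,.
\]
For every $p$ and $N\ge1$, there is such a function with $\Lambda=R=1$ and $\Lip(g)\ge2N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}

Let $\bm{C}^{(s)}$ be the linear convolution of layer $s$, acting on $\ell_p$ sequences. The ReLU is non-expansive, so H\"older's inequality allows $\Lambda=\lp{\bm{w}}{r}\prod_s\|\bm{C}^{(s)}\|_p$.

\begin{corollary}[Certified radius from operator norms]
\label{cor:operator}
For the model \eqref{eq:model}, let $G^{\mathrm{op}}$ be the first bound of Theorem~\ref{thm:transfer} with this $\Lambda$. Then \eqref{eq:radius} is valid with $G=\min\{G^{\mathrm{tap}},G^{\mathrm{op}}\}$, and
\[
\frac{G}{\Pi M}\le\min\Bigg\{1+c\mu,\ \ \big(2l(q-1)+1\big)\prod_{s=1}^{l}\frac{\|\bm{C}^{(s)}\|_p}{M(\Ker^{(s)})}\Bigg\}\,.
\]
\end{corollary}

Each factor of the product is at most $1$ by the triangle inequality. The window size is paid once, while the gain from the operator norm accrues at every layer. Section~\ref{subsec:gain} gives examples where the net gain is exponential.

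\subsection{Lipschitz constant estimation for Transformer encoders}
\label{subsec:transformer}

Global attention has no finite window, and one deletion can change the relative position of a constant fraction of all pairs of characters. The total effect is nevertheless bounded when the positional weights decrease with distance.

\begin{definition}[Encoder with decaying positional bias]
\label{def:encoder}
A \emph{head} has a score function $u$, a value map $\bm{v}$, and a non-increasing profile $b:\{0,1,\dots\}\to[0,\infty)$ with $b(0)>0$. It maps $(\x_1,\dots,\x_m)$ to
\[
\bm{y}_i=\sum_{j=1}^{m}A_{ij}\bm{v}(\x_j),\qquad
A_{ij}=\frac{b(|i-j|)\,e^{u(\x_i,\x_j)}}{\sum_{j'=1}^{m}b(|i-j'|)\,e^{u(\x_i,\x_{j'})}}\,.
\]
A \emph{block} has $H$ heads, each with its own $u,\bm{v},b$, and outputs $\bm{F}(\x_i,\bm{y}^1_i,\dots,\bm{y}^H_i)$ at position $i$. An \emph{encoder} applies $l$ blocks to the unpadded embeddings. Its score for class $y$ is the inner product of $\bm{w}_y$ with the sum of the final vectors.
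\end{definition}

The profile $b(n)=e^{-\theta n}$, $\theta\geq0$, is the symmetric form of ALiBi \citep{press2022}. The indicator of an interval $[0,W]$ is sliding-window attention \citep{beltagy2020}. Mean pooling gives the same predictions as sum pooling, so it inherits the certificate.

Let $\Omega_0$ be the set of embeddings. Let $\Omega_s$ contain every vector that block $s$ can output on a sequence of vectors from $\Omega_{s-1}$, and let $R_l=\sup_{\x\in\Omega_l}\lp{\x}{p}$. We require constants such that, for each head of block $s$ and all $\x,\x',\bm{z},\bm{z}'\in\Omega_{s-1}$,
\begin{equation}
\begin{gathered}
\lp{\bm{v}(\x)-\bm{v}(\x')}{p}\le\min\{\delta_s,\ \nu_s\lp{\x-\x'}{p}\},\qquad |u(\x,\bm{z})-u(\x,\bm{z}')|\le\tau_s,\\
|u(\x,\bm{z})-u(\x',\bm{z}')|\le\beta_s\big(\lp{\x-\x'}{p}+\lp{\bm{z}-\bm{z}'}{p}\big)\,.
\end{gathered}
\label{eq:heads}
\end{equation}
We also require that its map $\bm{F}$ be $\lambda_s$-Lipschitz from $\lp{\cdot}{\Sigma}$ to $\lp{\cdot}{p}$.

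Such constants exist for the usual blocks, built from dot-product scores, residual connections, MLPs and LayerNorm with a positive stabilizer. Indeed, attention forms convex combinations, so the sets $\Omega_s$ can be taken bounded uniformly in the length. For example, let $p=2$, $u(\x,\bm{z})=\x^\top\bm{U}\bm{z}$ and $\bm{v}(\x)=\bm{V}\x$ on the ball of radius $B$. One can take $\nu=\lp{\bm{V}}{2}$, $\delta=2B\nu$, $\beta=B\lp{\bm{U}}{2}$ and $\tau=2B\beta$.

\begin{theorem}[Lipschitz constant of encoders]
\label{thm:transformer}
For an encoder as above, let
\[
L_s=\lambda_s\Big(1+H\big(2e^{\tau_s}\nu_s+(1+2e^{\tau_s})\beta_s\delta_s\big)\Big),\qquad V_s=4H\lambda_s\delta_se^{\tau_s}\,.
\]
Then
\[
\Lip(g)\le\lp{\bm{w}}{r}\cdot\max\Bigg\{M\prod_{s=1}^{l}L_s,\ \ R_l+\sum_{s=1}^{l}V_s\prod_{s'=s+1}^{l}L_{s'}\Bigg\}\,.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transformer}.
\end{proof}

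Neither the length of the sentence nor the slopes or window sizes appear in this bound. Section~\ref{subsec:limits} shows that the exponential in $\tau_s$ is necessary, and that monotonicity of the profile cannot simply be dropped.

\subsection{Training 1-Lipschitz classifiers}
\label{subsec:training}

\citet{rocamora2025} normalize each layer of \eqref{eq:model}, which enforces $M=1$ and $\Pi\le1$. By Theorem~\ref{thm:main}, one more scalar completes the normalization.

\begin{corollary}[Normalized classifiers]
Suppose that $M=1$ and that $\Pi\le1$ for all pairs of classes. Then every margin of $\bm{f}/\max\{1,R+c\mu\}$ is $1$-Lipschitz with respect to $\dlev$.
\end{corollary}

The extra factor is differentiable almost everywhere in the weights, so it can be included in training. Existing models can be certified without retraining, by using our constants in \eqref{eq:radius}. For the one-layer architectures in their experiments, $G^{\mathrm{tap}}/(\Pi M)\le1+(q-1)/4$. This is $2$ for $q=5$ and $3.25$ for $q=10$.

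\section{Examples}
\label{sec:examples}

Section~\ref{subsec:counter} exhibits a false certificate. Section~\ref{subsec:gain} compares Corollary~\ref{cor:operator} with the published constant, and Section~\ref{subsec:limits} examines the hypotheses of Theorem~\ref{thm:transformer}.

\subsection{A false certificate}
\label{subsec:counter}

Take $l=1$, $q=5$, any $p$, and
\begin{gather*}
\bm{e}_{\mathtt a}=(1,0),\qquad\bm{e}_{\mathtt b}=(-1,0),\qquad\bm{e}_{\#}=(0,1),\qquad\bm{w}=(1,-1/5),\\
\K_0=\operatorname{diag}(1,1),\qquad\K_1=\K_2=\K_3=\bm{0},\qquad\K_4=\operatorname{diag}(1,0)\,.
\end{gather*}
The margin is $\sum_i\sigma(x_{i,1}+x_{i+4,1})$ minus one fifth of the number of characters $\#$. Let
\[
\bm{P}=\mathtt{ababababa}\,\#^{25},\qquad\bm{Q}=\mathtt{ababbaba}\,\#^{25}\,,
\]
so that $\bm{Q}$ is $\bm{P}$ without its fifth character. Starting at $i=-3$, the first channel reads
\[
1,0,1,0,2,0,2,0,2,0,1,0,1\quad\text{on }\bm{P},\qquad1,0,1,0,0,0,0,0,0,1,0,1\quad\text{on }\bm{Q},
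\]
and it vanishes elsewhere. Thus $g(\bm{P})=5$ and $g(\bm{Q})=-1$. On the other hand, $\Pi M=4\lp{\bm{w}}{r}\le4.8$, so \eqref{eq:claimed} certifies radius $1$ at $\bm{P}$. Here $\mu=2$ and $G^{\mathrm{tap}}=6\lp{\bm{w}}{r}$, which for $p=1$ is exactly the observed change.

The example shows that certificates based on \eqref{eq:claimed} are not guarantees. It does not show that any particular certificate reported by \citet{rocamora2025} is wrong.

\subsection{Comparison with the published constant}
\label{subsec:gain}

Take width $q$, and in each layer let $\K_j$ be the projection onto coordinate $j+1$. The convolution only shifts channels, so $\lp{\bm{C}}{p}=1$ while $M(\Ker)=q$. Hence
\[
G^{\mathrm{op}}\le(2l(q-1)+1)\,q^{-l}\cdot\Pi M\,.
\]
For $q=10$ and $l=3$, our constant is more than $18$ times smaller than the published one.

The gain is also exponential for typical wide kernels. Let $p=2$, fix $q\geq3$ and $l$, and let the taps be independent $d\times d$ standard Gaussian matrices. We show in Appendix~\ref{app:transfer} that, with probability tending to one as $d\to\infty$,
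\begin{equation}
G^{\mathrm{op}}\le(1+o(1))\,(2l(q-1)+1)\,(2/q)^{l/2}\cdot\Pi M\,.
\label{eq:gaussian}
\end{equation}

\subsection{The influence of sentence length in attention}
\label{subsec:limits}

Both examples have scalar embeddings, one block, one head, $v(x)=x$ and $w=1$.

First let $e_{\mathtt a}=0$, $e_{\mathtt b}=1$, $b\equiv1$, $u(x,z)=\tau z$ and $F(x,y)=y$. Then $g(\mathtt a^{m-1})=0$, while $g(\mathtt a^{m-1}\mathtt b)=me^{\tau}/(m-1+e^{\tau})$. Letting $m\to\infty$ gives $\Lip(g)\ge e^{\tau}$. This is the mechanism behind the lower bound of \citet{castin2024}.

Next let $e_{\mathtt a}=1$, $e_{\mathtt b}=-1$, $u=0$ and $F(x,y)=|y|$. Take the dilated profile with $b(n)=1$ for even $n$ and $b(n)=0$ for odd $n$, which is not monotone. The alternating sentence of length $4n+1$ has $g=4n+1$. After deleting its middle character, each parity class contains $n$ copies of each letter, so $g=0$. Thus $\Lip(g)=\infty$.

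\section{Conclusion}
\label{sec:conclusion}

An insertion or a deletion costs more than the product of layer norms, and the spread of the kernels measures the excess. This gives a valid single-pass certificate for convolutional classifiers. Among bounds based on the tap norms, it is exactly optimal for $p=1$, and its worst case is asymptotically optimal for $p\in\{2,\infty\}$. Operator norms can reduce the constant exponentially in the depth, and length-independent certificates extend to encoders with decaying positional biases.

\textbf{Future directions and challenges:}
\begin{itemize}
\item[i)] \textbf{Trained models:} The verified accuracy achievable with our constants remains to be measured. For encoders, useful radii will require small attention scores.
\item[ii)] \textbf{Other positional schemes:} Theorem~\ref{thm:transformer} does not cover causal masks, or rotary or absolute position encodings.
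\item[iii)] \textbf{Tokenizers:} Our results count edits of the symbols that the model reads. With subword tokens, they must be composed with an edit-distance bound for the tokenizer. \citet{nidhogg2026} studies such bounds for byte-pair encoding.
\end{itemize}

\section*{Broader impact}
A robustness certificate is useful only if it cannot be wrong. Systems that rely on \eqref{eq:claimed} can restore their guarantee by recomputing one constant per pair of classes.

\appendix
\section{Proofs}
\label{app:proofs}

We first set up the tools for a single deletion, and then prove the theorems in order.

In all upper bounds it suffices to consider one edit. Two sentences at distance $k$ are joined by $k$ edits, and performing the insertions first keeps every intermediate sentence non-empty. An insertion is a deletion read backwards, so only substitutions and deletions need to be treated.

\subsection{The upper bound for convolutional models}
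\label{app:main}

A sliding-window function does not change when $\X$ is translated. If $\bm{Q}$ is $\bm{P}$ with one character deleted, we may therefore index the sequence $\X$ of $\bm{P}$ so that this character has position $0$. The gap can be closed from either side:
\[
\x^+_i=\begin{cases}\x_i&i<0\\\x_{i+1}&i\ge0\end{cases}\,,\qquad
\x^-_i=\begin{cases}\x_{i-1}&i\le0\\\x_i&i>0\end{cases}\,.
\]
Both $\X^+$ and $\X^-$ represent $\bm{Q}$, and $\x^-_i=\x^+_{i-1}$.

\begin{lemma}[Windows around a deletion]
\label{lem:windows}
Let $g$ be a sliding-window function of range $N$. For every $t\in\{0,\dots,N\}$,
\begin{align}
g(\bm{P})-g(\bm{Q})&=\sum_{j=0}^{N}\Phi_{-j}(\X)-\sum_{j=1}^{N}\Phi_{-j}(\X^+)\label{eq:windows}\\
&=\Phi_{-t}(\X)+\sum_{j=0}^{t-1}\big(\Phi_{-j}(\X)-\Phi_{-j}(\X^-)\big)+\sum_{j=t+1}^{N}\big(\Phi_{-j}(\X)-\Phi_{-j}(\X^+)\big)\,.\label{eq:pivot}
\end{align}
\end{lemma}
\begin{proof}
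We have $\Phi_i(\X)=\Phi_i(\X^+)$ for $i<-N$, and $\Phi_i(\X)=\Phi_{i-1}(\X^+)$ for $i>0$. Cancelling these terms gives \eqref{eq:windows}. Substituting $\Phi_{-j}(\X^+)=\Phi_{-(j-1)}(\X^-)$ for $1\le j\le t$ gives \eqref{eq:pivot}.
\end{proof}

\begin{lemma}[Tail formula for the spread]
\label{lem:spread}
Let $t\in\{0,\dots,N\}$ be a median of $J$. Then
\[
\mu=\sum_{j=1}^{t}\Pr(J<j)+\sum_{j=t+1}^{N}\Pr(J\ge j)=\sum_{j=1}^{N}\min\{\Pr(J<j),\Pr(J\ge j)\}\,.
\]
\end{lemma}
\begin{proof}
A median minimizes $\E|J-t|$. The number $|J-t|$ counts the integers $j$ with $J<j\le t$ or $t<j\le J$, which gives the first equality. Each probability in the middle expression is at most $1/2$, which gives the second.
\end{proof}

For the model \eqref{eq:model}, let $\Phi_i(\X)=\bm{w}^\top\bm{f}^{(l)}_i$. Let $\Phi^{\mathrm{lin}}_i$ be the same function with every ReLU replaced by the identity, and put $\Psi_i=\Phi_i-(1-c)\Phi^{\mathrm{lin}}_i$.

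\begin{lemma}[Non-linear part]
\label{lem:nonlinear}
For all $\X,\X'$ and $i$,
\[
|\Psi_i(\X)-\Psi_i(\X')|\le c\,\Pi\sum_{n=0}^{N}\rho_n\lp{\x_{i+n}-\x'_{i+n}}{p}\,.
\]
\end{lemma}
\begin{proof}
For any vectors $\bm{z},\bm{z}'$ we have $\sigma(\bm{z})-\sigma(\bm{z}')=\bm{\Theta}(\bm{z}-\bm{z}')$, with $\bm{\Theta}$ diagonal and with entries in $[0,1]$. Applying this at every layer and position gives
\[
\Psi_i(\X)-\Psi_i(\X')=\sum_{\bm{j}\in\{0,\dots,q-1\}^l}\bm{w}^\top\bm{D}_{\bm{j}}\big(\x_{i+|\bm{j}|}-\x'_{i+|\bm{j}|}\big)\,,
\]
where $|\bm{j}|=j_1+\dots+j_l$ and
\[
\bm{D}_{\bm{j}}=\bm{\Theta}_l\K^{(l)}_{j_l}\cdots\bm{\Theta}_1\K^{(1)}_{j_1}-(1-c)\K^{(l)}_{j_l}\cdots\K^{(1)}_{j_1}\,.
\]
The matrices $\bm{\Theta}_s$ depend on $\bm{j}$, $i$, $\X$ and $\X'$. We claim that $\lp{\bm{D}_{\bm{j}}}{p}\le c\prod_s\|\K^{(s)}_{j_s}\|_p$.

Suppose that $1<p<\infty$, so $1-c=2^{-l}$. Write $\bm{\Theta}_s=(\bm{I}+\bm{U}_s)/2$, with $\lp{\bm{U}_s}{p}\le1$, and expand the first product into $2^l$ terms. The term with no $\bm{U}_s$ cancels the second product. Each of the other $2^l-1$ terms has norm at most $2^{-l}\prod_s\|\K^{(s)}_{j_s}\|_p$.

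Suppose that $p\in\{1,\infty\}$, so $c=1/2$. An entry of $\bm{D}_{\bm{j}}$ is a sum over paths of channels. Each path contributes a product of tap entries times $\theta_1\cdots\theta_l-1/2$, where all $\theta_s\in[0,1]$. Writing $|\cdot|$ for the entrywise absolute value, we get $|\bm{D}_{\bm{j}}|\le\frac12|\K^{(l)}_{j_l}|\cdots|\K^{(1)}_{j_1}|$ entrywise. The induced norm is the largest absolute column sum or row sum. It is thus monotone in $|\K|$ and equal for $\K$ and $|\K|$, and the claim follows.

To conclude, use H\"older's inequality and $\lp{\bm{w}}{r}\sum_{|\bm{j}|=n}\prod_s\|\K^{(s)}_{j_s}\|_p=\Pi\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g=(1-c)g^{\mathrm{lin}}+g^{\Psi}$, where $g^{\Psi}=\sum_i\Psi_i$ and
\[
g^{\mathrm{lin}}=\sum_i\Phi^{\mathrm{lin}}_i=\bm{w}^\top\Big(\sum_j\K^{(l)}_j\Big)\cdots\Big(\sum_j\K^{(1)}_j\Big)\sum_i\x_i\,.
\]
A substitution changes $g^{\mathrm{lin}}$ by at most $\Pi M$. Summing Lemma~\ref{lem:nonlinear} over $i$, it changes $g^{\Psi}$ by at most $c\Pi M$. So it changes $g$ by at most $\Pi M$.

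A deletion changes $g^{\mathrm{lin}}$ by at most $\Pi R$. For $g^{\Psi}$ we apply \eqref{eq:pivot}, with $t$ a median of $J$, and bound each term by Lemma~\ref{lem:nonlinear}. Any two vectors among $\bm{0}$ and the embeddings are at distance at most $M$. Therefore
\begin{align*}
|\Psi_{-t}(\X)|&\le c\Pi R&&\text{[compare with the zero sequence]},\\
|\Psi_{-j}(\X)-\Psi_{-j}(\X^-)|&\le c\Pi M\Pr(J\le j)&&\text{[$\x_i=\x_i^-$ for $i>0$]},\\
|\Psi_{-j}(\X)-\Psi_{-j}(\X^+)|&\le c\Pi M\Pr(J\ge j)&&\text{[$\x_i=\x_i^+$ for $i<0$]}.
\end{align*}
By Lemma~\ref{lem:spread}, the terms of \eqref{eq:pivot} add up to at most $c\Pi(R+\mu M)$ in absolute value. Adding $(1-c)\Pi R$ gives $\Pi(R+c\mu M)$.
\end{proof}

\subsection{The lower bounds for convolutional models}
\label{app:optimal}

We use the alphabet $\{\mathtt a,\mathtt b,\#\}$. Given a sentence, let $\chi_i=1$ at a character $\mathtt a$, $\chi_i=-1$ at a character $\mathtt b$, and $\chi_i=0$ elsewhere. Define
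\[
z_i=\sum_{n=0}^{N}\rho_n(-1)^n\chi_{i+n}\,.
\]
Let $\bm{P}$ occupy positions $-N,\dots,N$, with $\#$ at position $0$ and $\chi_i=(-1)^i$ at its other positions. Let $\bm{Q}$ be $\bm{P}$ without the $\#$.

\begin{lemma}[Alternating sentences]
\label{lem:alternating}
From $\bm{P}$ to $\bm{Q}$, both $\sum_i\sigma(z_i)$ and $\sum_i\sigma(-z_i)$ decrease by exactly $\mu$.
\end{lemma}
\begin{proof}
We apply \eqref{eq:windows} to $\sum_i|z_i|$. On $\X$ we have $z_{-j}=(-1)^j(1-\rho_j)$ for $0\le j\le N$. The absolute values add up to $N$. On $\X^+$, for $1\le j\le N$,
\[
|z_{-j}|=|\Pr(J<j)-\Pr(J\ge j)|=1-2\min\{\Pr(J<j),\Pr(J\ge j)\}\,.
\]
These add up to $N-2\mu$ by Lemma~\ref{lem:spread}. So $\sum_i|z_i|$ decreases by $2\mu$. The sum $\sum_iz_i$ is a fixed multiple of $\sum_i\chi_i$, which does not change. Finally, $\sigma(\pm z)=(|z|\pm z)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a) and (b)]
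The upper bound follows from Theorem~\ref{thm:main} and $R\le M$. For the lower bound, positive homogeneity lets us assume $\sum_j\alpha^{(s)}_j=1$ for all $s$. For $0\le h\le2^{1/p}-1$, take
\begin{equation}
\bm{e}_{\mathtt a}=(1,0,h),\qquad\bm{e}_{\mathtt b}=(0,1,h),\qquad\bm{e}_{\#}=(0,0,1+h)\,.
\label{eq:embeddings}
\end{equation}
Then $R=1+h$ and $M=2^{1/p}$. Let $\bm{T}$ exchange the first two coordinates, and let
\[
\bm{B}(v_1,v_2,v_3)=\big(2^{-1/r}(v_1-v_2),\,0,\,v_3\big)\,.
\]
The map $\bm{T}$ is an isometry, and $\lp{\bm{B}}{p}=1$ by H\"older's inequality. Put $\K^{(s)}_j=\alpha^{(s)}_j\bm{T}^j$ for $s<l$, and $\K^{(l)}_j=\alpha^{(l)}_j\bm{B}\bm{T}^j$. These taps have the prescribed norms. The ReLUs of the first $l-1$ layers receive non-negative inputs, so
\[
\bm{f}^{(l)}_i=\sigma\Big(\bm{B}\sum_n\rho_n\bm{T}^n\x_{i+n}\Big)=\Big(2^{-1/r}\sigma(z_i),\ 0,\ \sum_n\rho_nx_{i+n,3}\Big)\,.
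\]
Note that $2^{-1/r}=M/2$. By Lemma~\ref{lem:alternating}, the vector $\sum_i\bm{f}^{(l)}_i$ decreases by $(\mu M/2,0,R)$ from $\bm{P}$ to $\bm{Q}$. Choose $\bm{w}$ with $\lp{\bm{w}}{r}=1$ that attains equality in H\"older's inequality for this vector. Then $\Pi=1$ and
\[
g(\bm{P})-g(\bm{Q})=\lp{(R,\ \mu M/2)}{p}\,.
\]
The choice $h=2^{1/p}-1$ gives $R=M$, which proves (a).

For $p=1$ the change is $R+\mu M/2$, and $R/M$ ranges over $[1/2,1]$ as $h$ ranges over $[0,1]$. This attains $G^{\mathrm{tap}}$ if $R+\mu M/2\ge M$. Otherwise, take $\K^{(s)}_j=\alpha^{(s)}_j\bm{I}$ and $\bm{w}=(1,-1,0)$. Then $g=\sum_i\chi_i$, and replacing $\mathtt a$ by $\mathtt b$ changes it by $2=M$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(c)]
\emph{The largest spread.} We first show that
\begin{equation}
\sup_\alpha\mu\sim(q-1)\sqrt{l/(2\pi)}\,.
\label{eq:maxspread}
\end{equation}
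Take any sequence of choices of $\alpha$, one for each $l$. The variable $J/(q-1)$ is a sum of $l$ independent variables in $[0,1]$, with total variance $v_l\le l/4$. Along a subsequence where $v_l$ is bounded, $\mu$ is bounded. Along a subsequence where $v_l\to\infty$, Lindeberg's central limit theorem applies. The standardized sums have second moment $1$ and are thus uniformly integrable, so
\[
\mu\le\E|J-\E J|\sim(q-1)\sqrt{2v_l/\pi}\le(q-1)\sqrt{l/(2\pi)}\,.
\]
If each $J_s$ is uniform on $\{0,q-1\}$, then $J$ is symmetric and $v_l=l/4$, so both inequalities are equalities. This proves \eqref{eq:maxspread}. Together with (a), it settles $p\in\{1,\infty\}$ and the upper bound for $p=2$.

\emph{The lower bound for $p=2$.} We spend the last $D=\lceil\sqrt l\,\rceil$ layers on approximating an absolute value. This is a bias-free version of the projections in \citet{murari2026}. Assume $l>D\ge2$ and use \eqref{eq:embeddings} with $h=0$, so that $M=\sqrt2$. In the first $l-D$ layers, the non-zero taps are $\K_0=\bm{I}/2$ and $\K_{q-1}=\bm{T}^{q-1}/2$. The last $D$ layers will have only the tap $\K_0$. The spread is then $\mu\sim(q-1)\sqrt{l/(2\pi)}$.

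The output $(v_1,v_2,v_3)$ of layer $l-D$ at position $i$ is non-negative, and $v_1-v_2=z_i$. The map
\[
\bm{A}(v_1,v_2,v_3)=\big((v_1-v_2)/\sqrt2,\ 0,\ (v_1+v_2)/\sqrt2\big)
\]
has norm $1$. It sends this output to a point $(\bm{\xi},\eta)\in\R^2\times\R$ with $\bm{\xi}=(z_i/\sqrt2,0)$ and $\lp{\bm{\xi}}{2}\le\eta$. For $0\le j\le D$, let $\vartheta_j=\pi(1-j/D)$, $\bm{t}_j=(\cos\vartheta_j,\sin\vartheta_j)$ and $\bm{n}_j=(\sin\vartheta_j,-\cos\vartheta_j)$. Define the orthogonal maps
\[
\bm{O}_j(\bm{\xi},\eta)=\Big(\bm{n}_j^\top\bm{\xi},\ \frac{\eta+\bm{t}_j^\top\bm{\xi}}{\sqrt2},\ \frac{\eta-\bm{t}_j^\top\bm{\xi}}{\sqrt2}\Big)\,.
\]
When $\lp{\bm{\xi}}{2}\le\eta$, the last two coordinates are non-negative. Hence $\bm{O}_j^\top\circ\sigma\circ\bm{O}_j$ keeps $\eta$ and projects $\bm{\xi}$ onto the half-plane $\bm{n}_j^\top\bm{\xi}\ge0$. In particular it preserves $\lp{\bm{\xi}}{2}\le\eta$. For $j\ge1$, this projection fixes $(1,0)$ and maps $\bm{t}_{j-1}$ to $\cos(\pi/D)\,\bm{t}_j$. The projections for $j=1,\dots,D$ therefore take $\bm{t}_0=(-1,0)$ to $(\gamma,0)$, where $\gamma=\cos^D(\pi/D)$.

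Give the last $D$ layers the taps $\bm{O}_1\bm{A},\ \bm{O}_2\bm{O}_1^\top,\dots,\bm{O}_D\bm{O}_{D-1}^\top$, and let $\bm{w}=\bm{O}_D(1,0,0)$. Then $\Pi=1$ and
\[
g=\frac1{\sqrt2}\sum_i\big(\sigma(z_i)+\gamma\,\sigma(-z_i)\big)\,.
\]
Lemma~\ref{lem:alternating} gives $\Lip(g)/(\Pi M)\ge(1+\gamma)\mu/2$. Since $\gamma\to1$, the proof is complete.
\end{proof}

\subsection{Sliding-window models}
\label{app:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
A substitution changes at most $N+1$ entries of $\Phi(\X)$, by a vector of $\ell_p$ norm at most $\Lambda M$. By H\"older's inequality, $g$ changes by at most $(N+1)^{1/r}\Lambda M$.

For a deletion, let $\bm{Y}$ be $\X$ with positions $0,\dots,N$ set to zero. Let $\bm{Y}^+$ be $\X^+$ with positions $0,\dots,N-1$ set to zero. Then $\Phi_0(\bm{Y})=0$, and $\Phi_{-j}(\bm{Y})=\Phi_{-j}(\bm{Y}^+)$ for $1\le j\le N$. So \eqref{eq:windows} becomes
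\[
g(\bm{P})-g(\bm{Q})=\sum_{j=0}^{N}\big(\Phi_{-j}(\X)-\Phi_{-j}(\bm{Y})\big)-\sum_{j=1}^{N}\big(\Phi_{-j}(\X^+)-\Phi_{-j}(\bm{Y}^+)\big)\,.
\]
The first sum has absolute value at most $(N+1)^{1/r}\Lambda\lp{\X-\bm{Y}}{p}\le(N+1)\Lambda R$. Likewise, the second has absolute value at most $N\Lambda R$. This proves the first inequality, and the second follows from $M\le2R$.

For the lower bound, take four characters with embeddings $(\pm1,0)$ and $(0,\pm1)$, and let
\[
\Phi_i(\X)=\tfrac12\big(|x_{i,1}+x_{i+N,2}|-|x_{i,1}-x_{i+N,2}|\big)\,.
\]
If the two arguments change by $\Delta_1$ and $\Delta_2$, then $\Phi_i$ changes by at most
\[
\tfrac12\big(|\Delta_1+\Delta_2|+|\Delta_1-\Delta_2|\big)=\max\{|\Delta_1|,|\Delta_2|\}\,.
\]
Each entry of $\X$ enters exactly one $\Phi_i$, so $\Lambda=1$ is valid for every $p$. Let $\bm{P}$ have $\x_i=((-1)^i,0)$ for $-N\le i<0$ and $\x_i=(0,(-1)^{i+N})$ for $0\le i\le N$, and delete position $0$. Then $\Phi_0(\X)=0$, while $\Phi_{-j}(\X)=1$ and $\Phi_{-j}(\X^+)=-1$ for $1\le j\le N$. By \eqref{eq:windows}, $g$ changes by $2N$.
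\end{proof}

\begin{proof}[Proof of \eqref{eq:gaussian}]
The spectral norm of a $d\times d$ standard Gaussian matrix, divided by $\sqrt d$, tends to $2$ in probability \citep{geman1980}. All estimates below are in this sense. For each layer, $M(\Ker)=(2+o(1))q\sqrt d$.

For a unit vector $\bm{u}\in\R^q$, the matrix $\sum_ju_j\K_j$ is standard Gaussian. Its largest norm over all unit $\bm{u}$ is at most $(1-\epsilon)^{-1}$ times its largest norm over a finite $\epsilon$-net of the sphere. Since $q$ is fixed and $\epsilon$ is arbitrary, this largest norm is $(2+o(1))\sqrt d$.

By Parseval's identity, $\lp{\bm{C}}{2}\le\max_\omega\|\sum_je^{\mathrm{i}j\omega}\K_j\|_2$. The vectors $(\cos j\omega)_j$ and $(\sin j\omega)_j$ have squared norms adding up to $q$, so their norms add up to at most $\sqrt{2q}$. Hence $\lp{\bm{C}}{2}/M(\Ker)\le\sqrt{2/q}+o(1)$, and Corollary~\ref{cor:operator} applies.
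\end{proof}

\subsection{Transformer encoders}
\label{app:transformer}

For a finite sequence $\X$, let $\X^{\setminus t}$ be $\X$ without its $t^{\text{th}}$ vector.

\begin{lemma}[Attention]
\label{lem:attention}
Let $\mathcal{A}$ be a head satisfying \eqref{eq:heads} on a set $\Omega$, with the index $s$ omitted. Let $\X,\X'\in\Omega^m$. Then:
\begin{itemize}
\item[(a)] $\lp{\mathcal{A}(\X)-\mathcal{A}(\X')}{\Sigma}\le\big(2e^\tau\nu+(1+2e^\tau)\beta\delta\big)\lp{\X-\X'}{\Sigma}$.
\item[(b)] If $m\ge2$, then $\big\|\mathcal{A}(\X)^{\setminus t}-\mathcal{A}(\X^{\setminus t})\big\|_{\Sigma}\le4\delta e^\tau$ for every $t$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=\sum_{n=0}^{m-1}b(n)$, and fix $i$. Sorted increasingly, the distances $|i-j|$ for $1\le j\le m$ are termwise at most $0,1,\dots,m-1$. Each distance occurs at most twice. As $b$ is non-increasing,
\[
Z\le\sum_{j=1}^{m}b(|i-j|)\le2Z\,.
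\]
Consider any scores $u_{ij}$ that vary by at most $\tau$ within each row, and their attention weights $A_{ij}$. It follows that
\begin{equation}
\frac{e^{u_{ij}}}{\sum_{j'}b(|i-j'|)e^{u_{ij'}}}\le\frac{e^\tau}{Z}\,,\qquad\sum_{i=1}^{m}A_{ij}\le2e^\tau\,.
\label{eq:columns}
\end{equation}
From now on, write $u_{ij}=u(\x_i,\x_j)$ and $\bm{v}_j=\bm{v}(\x_j)$. Every convex combination of the $\bm{v}_j$ is within distance $\delta$ of each of them.

(a) Let $\Delta_i=\lp{\x_i-\x'_i}{p}$ and $u'_{ij}=u(\x'_i,\x'_j)$. First keep the values $\bm{v}_j$ fixed and move the scores along $(1-\theta)u_{ij}+\theta u'_{ij}$, for $0\le\theta\le1$. Denote the weights by $A^\theta_{ij}$ and the outputs by $\bm{y}^\theta_i$. The scores in each row still vary by at most $\tau$, and
\[
\lp{\frac{d\bm{y}^\theta_i}{d\theta}}{p}=\Big\|\sum_jA^\theta_{ij}(u'_{ij}-u_{ij})(\bm{v}_j-\bm{y}^\theta_i)\Big\|_p\le\beta\delta\sum_jA^\theta_{ij}(\Delta_i+\Delta_j)\,.
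\]
Sum over $i$, use \eqref{eq:columns} and integrate. The outputs move by at most $(1+2e^\tau)\beta\delta\sum_i\Delta_i$ in total. Now replace each $\bm{v}_j$ by $\bm{v}(\x'_j)$. By \eqref{eq:columns}, this adds at most $2e^\tau\nu\sum_j\Delta_j$.

(b) Fix $i\ne t$ and let $n=|i-t|$. We keep the original indices after the deletion. Let $b_j=b(|i-j|)$, and let $b'_j$ be the positional weight that $i$ gives to $j$ after the deletion. Thus $b'_t=0$, and $b'_j=b(|i-j|-1)$ if $t$ lies strictly between $i$ and $j$. For all other $j$, $b'_j=b_j$. By monotonicity, the differences telescope:
\[
\sum_j|b_j-b'_j|\le b(n)+\sum_{n'>n}\big(b(n'-1)-b(n')\big)\le2b(n)\,.
\]
Let $\bm{y}_i$ and $\bm{y}'_i$ be the outputs at $i$ before and after the deletion. Since $\sum_jb'_je^{u_{ij}}(\bm{v}_j-\bm{y}'_i)=\bm{0}$,
\[
\bm{y}_i-\bm{y}'_i=\frac{\sum_j(b_j-b'_j)e^{u_{ij}}(\bm{v}_j-\bm{y}'_i)}{\sum_jb_je^{u_{ij}}}\,.
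\]
By \eqref{eq:columns}, this has norm at most $2\delta e^\tau b(|i-t|)/Z$. Summing over $i\ne t$ gives at most $4\delta e^\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transformer}]
Let $\mathcal{B}_s$ be block $s$. Apply Lemma~\ref{lem:attention} to each head and use the Lipschitz bound on $\bm{F}$. For sequences $\X,\X'$ of equal length with vectors in $\Omega_{s-1}$, we obtain
\[
\lp{\mathcal{B}_s(\X)-\mathcal{B}_s(\X')}{\Sigma}\le L_s\lp{\X-\X'}{\Sigma},\qquad
\big\|\mathcal{B}_s(\X)^{\setminus t}-\mathcal{B}_s(\X^{\setminus t})\big\|_{\Sigma}\le V_s\,.
\]
By the first inequality and H\"older's, a substitution changes $g$ by at most $\lp{\bm{w}}{r}M\prod_sL_s$.

Now let $\bm{Q}$ be $\bm{P}$ without its $t^{\text{th}}$ character. Let $\X^{(s)}$ and $\bm{Y}^{(s)}$ be the features of $\bm{P}$ and $\bm{Q}$ after $s$ blocks, and let $\epsilon_s=\|(\X^{(s)})^{\setminus t}-\bm{Y}^{(s)}\|_\Sigma$. Then $\epsilon_0=0$. The triangle inequality through $\mathcal{B}_s\big((\X^{(s-1)})^{\setminus t}\big)$ gives $\epsilon_s\le V_s+L_s\epsilon_{s-1}$. Therefore
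\[
|g(\bm{P})-g(\bm{Q})|\le\lp{\bm{w}}{r}\big(\|\x^{(l)}_t\|_p+\epsilon_l\big)\le\lp{\bm{w}}{r}\Big(R_l+\sum_{s=1}^{l}V_s\prod_{s'=s+1}^{l}L_{s'}\Big)\,.\qedhere
\]
\end{proof}

\end{document}
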